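\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{endnotes}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption}{Assumption A}

\title{An elementary derivation of the null distribution of forward-ratio estimators of the autocorrelation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Significance bands for a robust correlogram require the distribution of the estimator when there is no autocorrelation. Monta\~n\'es and Ruiz (2026) obtain a $N(0,2)$ limit for their likelihood estimators based on ratios of observations by appealing to the general theory of Maximum Likelihood (ML). We give a short proof that needs none of that theory. In every sample, the maximiser of the likelihood lies within $2R^2$ of an explicit ratio of sums, $R$, so the result follows from the classical central limit theorem and law of large numbers. The proof covers independent observations with any continuous symmetric distribution and, after conditioning on absolute values, the Quasi-ML (QML) estimator. It also shows that the original statement needs two corrections. The ML estimator has to be normalised by the number of ratios that it uses, and the variance 2, which is right for Cauchy ratios, has to be replaced in general by an explicit constant. The limits of the median-based and plug-in estimators are obtained as by-products.
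\end{abstract}

\noindent Keywords: Cauchy distribution; Correlogram; Robust estimation. \quad JEL codes: C22

\section{Introduction}

A correlogram is read against its significance bands, so an estimator of the autocorrelations is of little use until its null distribution is available. Estimators built from ratios of observations are attractive because they resist outliers. For the first order autocorrelation, see, for example, Hurwicz (1950), who takes the median of the ratios, and Reschenhofer (2019), who maximises a truncated Cauchy likelihood.

Monta\~n\'es and Ruiz (2026), MR hereafter, carry these estimators over to an arbitrary lag $h$. Their main result, Theorem 3.2, gives a $N(0,2)$ null limit for the ML estimator computed from non-overlapping ratios. Its proof takes consistency for granted, invokes the general theorem on asymptotic normality of ML estimators, and evaluates the Fisher information. The limit is then transferred to the QML estimator, which uses all the ratios, on the grounds that the two are asymptotically equivalent.

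The closest other work is Archakov (2026, Proposition 1). For independent elliptical pairs with equal scales, he shows that the ML estimator in a hyperbolic secant location model has asymptotic variance 2. That model is the present one on Fisher's $\operatorname{arctanh}$ scale; see also Ding (2014). His proposition allows for non-zero correlation, but not for overlapping or non-elliptical pairs.\endnote{We refer only to the statement of that proposition. Its proof, which is given in an appendix, is neither used nor assessed here.}

In this paper, we replace likelihood asymptotics with one algebraic identity, which locates the maximiser directly. There is no preliminary proof of consistency, no Taylor expansion of the likelihood, and no information identity. The QML estimator is then handled without any limit theorem for dependent variables.

We prove the theorem of MR with two corrections, both of which are unavoidable. First, the factor $\sqrt T$ in their statement, where $T$ is the length of the series, must be the square root of the number of ratios used. With $\sqrt T$, the variance for Gaussian data is $2(h+1)$. For the QML estimator, on which their bands are based, $\sqrt T$ is correct. Second, the value 2 relies on the ratios being Cauchy, as they are taken to be in their proof. Elliptical marginals do not guarantee this, and we give the variance that holds in general.

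Section \ref{sec:prelim} defines the estimators and the null hypothesis. Section \ref{sec:asymp} derives the limits, with the main proof in Subsection \ref{sec:ML}. Section \ref{sec:illus} works out a non-Gaussian example, and Section \ref{sec:concl} concludes.

\section{Forward ratios: Estimators and assumptions}
\label{sec:prelim}

In this section, we write the likelihood in a convenient form and make the null hypothesis precise.

\subsection{Likelihood-based estimators}

Consider observations $y_1,\dots,y_T$ with known centre zero, and fix $h\ge1$. For $t>h$, let $x_t=y_t/y_{t-h}$, let $z_t$ be whichever of $x_t$ and $1/x_t$ lies in $[-1,1]$, and define\endnote{The variable $u_t$ is the measure of resemblance of Thorndike (1905); see Ding (2014) and Archakov (2026).}
\[
u_t=\frac{2z_t}{1+z_t^2}=\frac{2x_t}{1+x_t^2}.
\]
MR assign to $z_t$ the truncated Cauchy density $\frac{2}{\pi}\sqrt{1-\rho^2}\big/\big((z_t-\rho)^2+1-\rho^2\big)$, whose denominator equals $(1+z_t^2)(1-\rho u_t)$. Up to terms free of $\rho$, the log-likelihood based on a set $S$ of $n$ dates is therefore
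\begin{equation}
\label{eq:L}
L(\rho)=\sum_{t\in S}\Big(\tfrac12\log(1-\rho^2)-\log(1-\rho u_t)\Big),\qquad -1<\rho<1.
\end{equation}
The ML estimator, $\hat\rho_{ML}$, maximises (\ref{eq:L}) when $S$ consists of every $(h+1)$th date, so that $n=T/(h+1)+O(1)$. The QML estimator, $\hat\rho_Q$, does so when $S=\{h+1,\dots,T\}$, so that $n=T-h$. All sums and products below run over $S$.

\subsection{The null hypothesis}

Under the null of MR, the series is stationary and consists of independent, zero-mean, finite-variance variables that are elliptical of Pearson type II, Pearson type VII or Kotz type. We need only the following weaker condition, which involves no moments.

\begin{assumption}
The $y_t$ are independent, each has a continuous distribution symmetric about zero, and the distribution of $x_t$ does not depend on $t$.
\end{assumption}

Under Assumption A, $u_t$ is symmetric about zero and $0<|u_t|<1$ almost surely. Hence, we can define
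\[
\kappa=E(u_t^2)\in(0,1),\qquad V=\frac{\kappa}{(1-\kappa)^2}.
\]

Assumption A holds whether ellipticity is required of each $y_t$ or of each pair $(y_{t-h},y_t)$. The second reading is the one used in the proof of MR. An elliptical pair with zero correlation and equal variances is rotation invariant, so $x_t=\tan\theta$ with $\theta$ uniform on $(-\pi/2,\pi/2)$. We call this the \emph{Cauchy case}. It includes Gaussian white noise. In this case, $u_t=\sin2\theta$ and, consequently,
\begin{equation}
\label{eq:two}
\kappa=\tfrac12,\qquad V=2.
\end{equation}

One could also drop independence and take the whole vector $(y_1,\dots,y_T)$ to be spherical with no atom at the origin, as are the uncorrelated multivariate versions of the three families with equal scales. This requires no further work. The ratios depend only on the direction of the vector, which is uniform on the sphere. For each $T$, every estimator below then has the same distribution as under Gaussian white noise; see Dufour and Roy (1985) for the analogous property of sample autocorrelations.

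\section{Asymptotic distributions under the null}
\label{sec:asymp}

In this section, we prove the main theorem and then extend it to the estimators that use all the ratios. Limits are taken as $T\to\infty$ with $h$ fixed.

\subsection{Maximum likelihood estimator}
\label{sec:ML}

The following lemma is deterministic.

\begin{lemma}
\label{lem:key}
For any numbers $u_t\in(-1,1)$, $t\in S$, the function (\ref{eq:L}) has a unique maximiser $\hat\rho$, and
\[
|\hat\rho-R|\le2R^2,\qquad\text{where}\qquad R=\frac{\sum u_t}{\sum(1-u_t^2)}.
\]
\end{lemma}

\begin{proof}
Differentiating, and using $u-\rho=u(1-\rho u)-\rho(1-u^2)$, we obtain
\begin{equation}
\label{eq:id}
(1-\rho^2)L'(\rho)=\sum\frac{u_t-\rho}{1-\rho u_t}=\sum u_t-\rho\sum\frac{1-u_t^2}{1-\rho u_t}.
\end{equation}
Each term of the first sum decreases strictly from $1$ to $-1$ as $\rho$ goes from $-1$ to $1$. Thus, $L'$ has a single zero, $\hat\rho$, which is the maximiser.

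At $\rho=\hat\rho$, the last sum has positive numerators, and its denominators lie between $1-|\hat\rho|$ and $1+|\hat\rho|$. It therefore equals $\sum(1-u_t^2)/d$ for some $d$ in that interval, and $L'(\hat\rho)=0$ reads $\hat\rho=dR$. Since $0<d<2$, we have $|\hat\rho|\le2|R|$, and so
\[
|\hat\rho-R|=|d-1|\,|R|\le|\hat\rho|\,|R|\le2R^2.\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:ML}
Under Assumption A, $\sqrt n\,\hat\rho_{ML}\xrightarrow{d}N(0,V)$. In the Cauchy case,
\[
\sqrt n\,\hat\rho_{ML}\xrightarrow{d}N(0,2).
\]
\end{theorem}

\begin{proof}
The pairs $(y_{t-h},y_t)$, $t\in S$, do not overlap. The $u_t$ are thus independent and identically distributed, with mean zero and variance $\kappa$. By the central limit theorem and the law of large numbers,
\begin{equation}
\label{eq:R}
\sqrt n\,R=\frac{n^{-1/2}\sum u_t}{1-n^{-1}\sum u_t^2}\xrightarrow{d}N(0,V).
\end{equation}
By Lemma \ref{lem:key}, $\sqrt n\,|\hat\rho_{ML}-R|\le2(\sqrt n\,R)^2/\sqrt n\xrightarrow{p}0$, which proves the first claim. The second follows from (\ref{eq:two}).
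\end{proof}

Two comments are in order. First, Theorem \ref{th:ML} is equivalent to
\[
\sqrt T\,\hat\rho_{ML}\xrightarrow{d}N\big(0,(h+1)V\big).
\]
The normalisation printed in Theorem 3.2 of MR therefore fails even for Gaussian data. Second, $R=-L'(0)/L''(0)$ is the Newton step from zero. Controlling an estimator by such a step is a known idea; see, for example, Bach (2010) and Kuchibhotla (2018), who give general bounds of this kind. Here, identity (\ref{eq:id}) delivers the bound at once, for every sample and without requiring $R$ to be small.

\subsection{Quasi-Maximum likelihood estimator}

From now on, $S=\{h+1,\dots,T\}$. Lemma \ref{lem:key} applies unchanged, so only (\ref{eq:R}) has to be checked again. The ratios are now dependent, but their signs are not. This fact underlies the exact tests of Dufour (1981); see also Dufour, Farhat and Hallin (2006), who likewise condition on absolute values.

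\begin{lemma}
\label{lem:signs}
Let Assumption A hold, and let $a_t=g(x_t)$, where $g$ is bounded, measurable and odd. Then $n^{-1}\sum a_t^2\xrightarrow{p}E(a_t^2)$ and $n^{-1/2}\sum a_t\xrightarrow{d}N\big(0,E(a_t^2)\big)$.
\end{lemma}

\begin{proof}
The ratio $x_t$ is independent of $x_s$ unless $s\in\{t-h,t,t+h\}$. Hence, for any bounded measurable $b$,
\begin{equation}
\label{eq:var}
\operatorname{Var}\Big(\sum b(x_t)\Big)\le3n\,E\big(b(x_t)^2\big),
\end{equation}
and Chebyshev's inequality gives the first limit.

Given $|y_1|,\dots,|y_T|$, the signs $e_t$ of the $y_t$ are independent and equal to $\pm1$ with probability $1/2$. The same is true of the signs $e_te_{t-h}$ of the ratios, because
\[
(e_1,\dots,e_T)\mapsto(e_1,\dots,e_h,\;e_{h+1}e_1,\dots,e_Te_{T-h})
\]
is a bijection of $\{-1,1\}^T$. Since $a_t=e_te_{t-h}\,g(|x_t|)$, conditioning on the absolute values gives, for each real $\lambda$,
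\[
E\exp\Big(\frac{i\lambda}{\sqrt n}\sum a_t\Big)=E\prod\cos\frac{\lambda a_t}{\sqrt n}
=E\exp\Big(-\frac{\lambda^2}{2n}\sum a_t^2+O(n^{-1})\Big).
\]
The remainder is uniform because $\log\cos v=-v^2/2+O(v^4)$ near zero and $g$ is bounded. By the first limit and bounded convergence, the right-hand side tends to $\exp(-\lambda^2E(a_t^2)/2)$.
\end{proof}

\begin{theorem}
\label{th:Q}
Under Assumption A, $\sqrt T\,\hat\rho_Q\xrightarrow{d}N(0,V)$. In the Cauchy case,
\[
\sqrt T\,\hat\rho_Q\xrightarrow{d}N(0,2).
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:signs} with $g(x)=2x/(1+x^2)$ gives (\ref{eq:R}). Lemma \ref{lem:key} completes the proof as before, and $n/T\to1$.
\end{proof}

The two estimators are not asymptotically equivalent, since their variances differ by the factor $h+1$. Nevertheless, Theorem \ref{th:Q} confirms the bands $\pm1.96\sqrt{2/T}$ of MR in the Cauchy case. Furthermore, $\hat\kappa=n^{-1}\sum u_t^2$ is consistent for $\kappa$, so pointwise 95\% bands that are asymptotically valid throughout Assumption A are given by
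\begin{equation}
\label{eq:bands}
\pm\frac{1.96\sqrt{\hat\kappa}}{(1-\hat\kappa)\sqrt T}.
\end{equation}

\subsection{Median-based and plug-in estimators}

Lemma \ref{lem:signs} also yields Theorems 3.1 and 3.3 of MR. These concern the sample median $\hat\rho_H$ of the $x_t$, and the plug-in estimator $\hat\rho_P=\tanh(2.745\bar z+1.034\bar z^3)$, where $\bar z=n^{-1}\sum z_t$.\endnote{The argument for the median is the usual inversion of the empirical distribution function; see, for example, Serfling (1980, Chapter 2).}

\begin{theorem}
Under Assumption A, $\sqrt T\,\hat\rho_P\xrightarrow{d}N\big(0,2.745^2E(z_t^2)\big)$. If, in addition, the distribution function of $x_t$ has derivative $f\in(0,\infty)$ at zero, then $\sqrt T\,\hat\rho_H\xrightarrow{d}N\big(0,1/(4f^2)\big)$. In the Cauchy case, these variances are $2.745^2(4-\pi)/\pi\approx2.06$ and $\pi^2/4$, respectively.
\end{theorem}

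\begin{proof}
Since $z_t$ is a bounded odd function of $x_t$, the first limit follows from Lemma \ref{lem:signs} and the delta method.

For the median, fix $c$ and let $M_c$ be the number of $t\in S$ with $x_t\le c/\sqrt n$. Lemma \ref{lem:signs} with $g=\operatorname{sign}$ gives $(M_0-n/2)/\sqrt n\xrightarrow{d}N(0,1/4)$. The difference $M_c-M_0$ has mean $cf\sqrt n+o(\sqrt n)$ and, by (\ref{eq:var}), variance $O(\sqrt n)$. Consequently, $(M_c-n/2)/\sqrt n\xrightarrow{d}N(cf,1/4)$. Since
\[
P(M_c>n/2)\le P(\sqrt n\,\hat\rho_H\le c)\le P(M_c\ge n/2),
\]
the middle term tends to $\Phi(2cf)$, where $\Phi$ is the standard normal distribution function.

In the Cauchy case, $f=1/\pi$ and $E(z_t^2)=\frac4\pi\int_0^{\pi/4}\tan^2\theta\,d\theta=(4-\pi)/\pi$.
\end{proof}

\section{Illustration: Uniform white noise}
\label{sec:illus}

In this section, we show that $V$ cannot be replaced by 2 when only the marginals are elliptical. Consider independent $y_t$ that are uniform on $(-1,1)$. This is the Pearson type II density, proportional to $(1-y^2)^m$, with $m=0$. The variable $|z_t|$ is the smaller of two independent uniform variables on $(0,1)$ divided by the larger, so it is itself uniform on $(0,1)$. Therefore,
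\[
\kappa=\int_0^1\frac{4z^2}{(1+z^2)^2}\,dz=\frac\pi2-1,\qquad V=\frac{2\pi-4}{(4-\pi)^2}\approx3.10.
\]
In the limit, $\hat\rho_Q$ falls outside $\pm1.96\sqrt{2/T}$ with probability close to 11.5\%, whereas the bands in (\ref{eq:bands}) retain the nominal 5\%.

\section{Conclusions}
\label{sec:concl}

The null distribution of the forward-ratio likelihood estimators follows from the inequality $|\hat\rho-R|\le2R^2$ and the limits of two sample means. The asymptotic variance is $\kappa/(1-\kappa)^2$ when the estimator is normalised by the square root of the number of ratios used. It equals 2 for Cauchy ratios, and it can be estimated from the data for any other distribution that satisfies Assumption A. As in the theorems of MR, the centre of the series is known and the true autocorrelations are zero. Estimated centres and non-zero autocorrelations are not treated here.

\theendnotes

\section*{References}
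\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Archakov, I. (2026). A robust similarity estimator. arXiv:2601.12198.
\item Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 384--414.
\item Ding, P. (2014). Three occurrences of the hyperbolic-secant distribution. arXiv:1401.1267.
\item Dufour, J.-M. (1981). Rank tests for serial dependence. \emph{Journal of Time Series Analysis}, 2, 117--128.
\item Dufour, J.-M., Farhat, A. and Hallin, M. (2006). Distribution-free bounds for serial correlation coefficients in heteroskedastic symmetric time series. \emph{Journal of Econometrics}, 130, 123--142.
\item Dufour, J.-M. and Roy, R. (1985). Some robust exact results on sample autocorrelations and tests of randomness. \emph{Journal of Econometrics}, 29, 257--273.
\item Hurwicz, L. (1950). Least-squares bias in time series. In T.C. Koopmans (ed.), \emph{Statistical Inference in Dynamic Economic Models}. Wiley, New York.
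\item Kuchibhotla, A.K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\item Monta\~n\'es, A. and Ruiz, E. (2026). Robust estimation of the autocorrelation function via forward ratios. arXiv:2607.23744.
\item Reschenhofer, E. (2019). Heteroscedasticity-robust estimation of autocorrelation. \emph{Communications in Statistics -- Simulation and Computation}, 48.
\item Serfling, R.J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley, New York.
\item Thorndike, E.L. (1905). Measurement of twins. \emph{The Journal of Philosophy, Psychology and Scientific Methods}, 2, 547--553.
\end{list}

\end{document}
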